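# The Price of Reusing Samples Under Unrestricted Basis Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis adaptive polynomial chaos uses the same samples to choose a basis and to fit it. We study how many samples are needed to keep every iteration stable when one basis function is added at each of $n$ iterations. The count is taken in the worst case over orthonormal systems and over rules that may inspect the earlier sample points.

Keeping the least squares variance below $\theta$, with $\theta$ bounded away from zero, takes $(1+o(1))\,n\,(1+\ln n/\ln(1+\theta))$ samples. Keeping the amplification of bounded errors below $K$, for $2\le K\le\sqrt{n/\ln n}$, takes $n^2/K^2$ samples up to one logarithmic factor. For a basis known in advance, $O(n)$ samples keep both quantities bounded. At every fixed oversampling ratio above one, we find the exact growth exponent of both quantities. The lower bounds hold for every sampler.

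A weaker, superlinear lower bound holds for anisotropic order Legendre bases in exponentially large dimension. It shows that the coupling assumed in the analysis of BASE-PC cannot have constants that are uniform over dimensions and basis rules.

**Keywords:** Polynomial Chaos, Basis Adaptation, Correction Sampling, Least Squares, Lower Bounds

## 1. Introduction

In uncertainty quantification, each evaluation of a quantity of interest (QoI) may require a costly simulation. A method that refines its approximation basis should therefore reuse the evaluations it has already made.

The BASE-PC method of Hampton and Doostan [1] does so by *correction sampling*. All old samples are kept, and new ones are drawn so that the pooled sample resembles a coherence-optimal sample [2] for the new basis. Their analysis assumes a coupling between the pooled sample and an independent one. If the coupling has uniform constants and nearly minimal coherence, a nearly linear number of samples suffices, whatever the dimension and however the basis was chosen. The existence of such couplings is left open. We ask how much of this conclusion any sampler can deliver when the basis depends on the samples being reused.

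Let the input $\Xi$ have distribution $\rho$ on $\Omega$, and let $u(\Xi)$ be the QoI. Functions are real and defined at every point. The symbol $\|\cdot\|$ denotes the $L^2(\rho)$ norm of a function, the Euclidean norm of a vector, and the spectral norm of a matrix. A *run* consists of iterations $k=1,\dots,n$, each with two steps.

1. A *basis rule* extends the orthonormal basis to $\mathcal B_k=\{\psi_1,\dots,\psi_k\}$. It may use the locations of all earlier samples.
2. A *sampler*, which knows $\rho$, $n$ and $\mathcal B_k$, adds finitely many samples. Repeated points are allowed and counted.

Let $\xi^{(1)},\dots,\xi^{(N_k)}$ be the samples after iteration $k$, with $N_0=0$. The measurement matrix is $\Psi_k(i,j)=\psi_j(\xi^{(i)})$. A design matrix is $D_k=W\Psi_k$, where $W$ is a diagonal matrix of weights. We measure stability by

$$
V_k:=\operatorname{tr}(\Psi_k^T\Psi_k)^{-1},\qquad
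K_k:=\sup_{0\ne v\in\operatorname{span}\mathcal B_k}\frac{\|v\|}{\max_{i\le N_k}|v(\xi^{(i)})|}. \tag{1}
$$

Both are infinite if $\Psi_k$ lacks full column rank, and $K_k^2\le N_kV_k$ otherwise.

The *variance* $V_k$ is the mean square error that independent noise of unit variance causes in least squares on the given points. By the Gauss–Markov theorem, no weighting reduces it.

The *amplification* $K_k$ governs truncation error. Let $e$ be the uniform distance from $u$ to $\operatorname{span}\mathcal B_k$. The fit minimizing the largest residual has $L^2$ error at most $(1+2K_k)e$. No reconstruction, including $\ell_1$-minimization, achieves a constant below $K_k-1$ for all $u$. Indeed, the functions obtained from $\pm v$ by setting the sampled values to zero give identical data.

Finally, if $\mathcal B_k$ contains the constant function, then the condition $\|D_k^TD_k-I\|\le1/2$, of the type used in [1], implies $K_k\le\sqrt3$.

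Let $\mathcal N_V(n,\theta)$ be the least $N$ such that, on every probability space, some sampler guarantees $N_n\le N$ and $\max_{k\le n}V_k\le\theta$ against every basis rule. Define $\mathcal N_K(n,K)$ in the same way with $\max_{k\le n}K_k\le K$.

### 1.1. Contributions of This Work

Theorems 1 and 2 give the following sample counts as $n\to\infty$.

| Requirement at every iteration | Samples needed |
|---|---|
| $V_k\le\theta$, with $\theta\ge\theta_0>0$ | $(1+o(1))\,n\,(1+\ln n/\ln(1+\theta))$ |
| $K_k\le K$, with $K\ge2$ | between $cn^2/(K^2\ln n)$ and $C(n^2/K^2+n\ln n)$ |
| $K_k^2\le n^\kappa$, with $\kappa>1$ fixed | $(1+o(1))\,n\kappa/(\kappa-1)$ |

If $\mathcal B_n$ is known in advance, then $2n$ samples give $V_k\le1$ and $4n$ samples give $K_k\le2$ (see Lemma 2). Under unrestricted adaptation, the first count becomes $(1+o(1))\,n\log_2n$. The second becomes at least $cn^2/\ln n$, so reuse saves at most a logarithmic factor over resampling at every iteration.

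With $mn$ samples and $m>1$ fixed, the best guarantees are

$$
\max_kV_k=n^{1/(m-1)+o(1)},\qquad \max_kK_k^2=n^{m/(m-1)+o(1)}.
$$

These lower bounds use a specially constructed system. Theorem 3 and Corollary 1 treat the Legendre bases of [1] themselves, in exponentially large dimension. All our basis rules are adversarial, and the bounds concern stability rather than the error for one QoI fixed in advance. They do not show that the particular rule and sample schedule implemented in [1] fail.

For a fixed space, $O(n\ln n)$ independent samples give stability [2, 3], and barrier methods reduce this to $O(n)$ [6, 7, 8]. Arras, Bachmayr and Cohen [4] and Migliorati [5] obtain $O(n\ln n)$ samples in total along a nested sequence of spaces. These are the closest earlier results. Their stability proofs treat the sequence as independent of the samples, and Theorem 2 shows that such a hypothesis cannot simply be dropped. In online row sampling [9, 10], nearly linear size remains possible against an adaptive adversary. There the rows arrive online, whereas here the columns do.

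Several of our tools are borrowed. The upper bounds use the lower barrier of [6], determinant averaging as in [11, 12], and a log-determinant count in the spirit of [9]. Lemma 6 is a variant of the Kashin–Garnaev–Gluskin estimate [14], proved by Maurey's method [15]. Lemma 5 concerns tall staircase matrices whose rows are chosen by the sampler. Its nearest relative is the exponential ill-conditioning of square random triangular matrices [13].

Section 2 describes the samplers, Section 3 constructs the examples, and Section 4 contains the theorems and proofs.

## 2. Sampler Details

Write $\psi(\xi)$ for the column vector of current basis functions at $\xi$, and $A$ for the sum of $\psi\psi^T$ over the samples in use. For $s>0$ and positive definite $A$, set

$$
Z_s(A):=\frac{\det(A+sI)}{\det A}\ge1 .
$$

We count evaluations of the QoI only, and not the cost of locating the points below.

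### 2.1. Controlling the Variance

The first sampler takes extra samples only when the variance is too large.

> **Algorithm 1** (parameters $\theta,s$). At each iteration:
>
> 1. Extend $A$ to the new basis, and add one point given by Lemma 1(b).
> 2. While $\operatorname{tr}A^{-1}>\theta$, add a point given by Lemma 1(a).

Any point minimizing $Z_s(A+\psi\psi^T)$ is a valid choice in both steps.

### 2.2. Controlling the Amplification

The second sampler maintains an *active set* of $O(n)$ points. It divides the iterations into epochs of length $\lceil n/\ln(3n)\rceil$.

> **Algorithm 2** (parameter $K$, with $\lambda=\lceil28n/K^2\rceil$). At each iteration:
>
> 1. If an epoch begins, replace the active set by $2n$ points obtained from Lemma 2, starting at $A=0$ and $l=-n$. Otherwise, apply one iteration of Algorithm 1 to the active set, with $\theta=1$ and $s=2n$.
> 2. Starting from the active set and $l=0$, take $2\lambda$ further points from Lemma 2. These do not join the active set.

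## 3. Examples

### 3.1. Case I: Erased Signs

Let $\Omega=\{1,\dots,n^5\}$ with the uniform distribution, and fix a sign matrix $X\in\{\pm1\}^{n^5\times n}$. Let $\beta(a)$ be the iteration at which the point $a$ is first sampled, or $\infty$ if it is never sampled. At iteration $k$, the rule forms

$$
\phi_k(a)=\begin{cases}X_{ak},&\beta(a)\ge k,\\ 0,&\beta(a)<k,\end{cases} \tag{2}
$$

and obtains $\psi_k$ by Gram–Schmidt orthonormalization. Each new function is thus erased at all earlier sample points.

If more than $n^2$ samples are taken, the rule continues arbitrarily. Our lower bounds are below $n^2$, so in Case I we consider only runs with $N:=N_n\le n^2$.

We will show that a uniformly random $X$ works for all runs simultaneously, with probability $1-o(1)$. The sampler may therefore be randomized and may even know $X$. Multiplying a row of $X$ by a sign changes neither quantity in (1), so one may also arrange that $\psi_1\equiv1$.

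### 3.2. Case II: Anisotropic Order Legendre Bases

Let $\Xi$ be uniform on $[-1,1]^d$. Fix $0<\eta\le1$ and a sample budget $N\ge n$, and suppose that

$$
d\ge2n+\lceil5/\sqrt\eta\,\rceil^{N}. \tag{3}
$$

The basis consists of $1$ and the functions $\sqrt3\,\xi_i$ for the active inputs $i$. This is the anisotropic order basis of [1] with order one in the active inputs and order zero elsewhere. In this example the rule activates two inputs per iteration, so $|\mathcal B_k|=2k+1$.

Divide $[-1,1]$ into $\lceil5/\sqrt\eta\,\rceil$ equal intervals. As long as the budget is respected, (3) provides two inactive inputs $i,j$ whose values share an interval at each earlier sample. The rule activates them at iteration $k$. The functions $h_k=\sqrt{3/2}\,(\xi_i-\xi_j)$ are then orthonormal, and

$$
h_k^2\le6\ \text{ everywhere},\qquad h_k^2\le\eta/4\ \text{ at all samples from iterations before }k. \tag{4}
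$$

## 4. Theoretical Exposition

Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $n$ is large.

### 4.1. Preliminaries

#### 4.1.1. Matrix Bounds

Here $A$ is $k\times k$, and orthonormality gives $\mathbb E\,\psi\psi^T=I$.

**Lemma 1.** *Let $s>0$.*

*(a) If $A$ is positive definite, some point $\xi$ satisfies*
$$Z_s(A+\psi\psi^T)\le\frac{1+k/s}{1+\operatorname{tr}A^{-1}}\,Z_s(A).$$

*(b) Suppose $A$ is positive semidefinite and its leading block $A_0$ of order $k-1$ is positive definite. Then some $\xi$ makes $A+\psi\psi^T$ positive definite, with*
$$Z_s(A+\psi\psi^T)\le(s+k)\,Z_s(A_0).$$
*For $k=1$ we take $Z_s(A_0)=1$.*

*Proof.* Let $p(x)=\det(A+xI)$. The identity $\det(B+\psi\psi^T)=\det B+\psi^T\operatorname{adj}(B)\psi$ gives

$$\mathbb E\det(A+xI+\psi\psi^T)=p(x)+p'(x).$$

In both cases $p(0)+p'(0)>0$. Hence some $\xi$ satisfies

$$
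0<\det(A+sI+\psi\psi^T)\le\frac{p(s)+p'(s)}{p(0)+p'(0)}\,\det(A+\psi\psi^T). \tag{5}
$$

Part (a) follows because $p'(x)/p(x)=\operatorname{tr}(A+xI)^{-1}$, which is at most $k/s$ at $x=s$.

For (b), write $A=\begin{pmatrix}A_0&b\\ b^T&\gamma\end{pmatrix}$. Then $p=p_0h$, where

$$p_0(x)=\det(A_0+xI),\qquad h(x)=x+\gamma-b^T(A_0+xI)^{-1}b.$$

On $[0,\infty)$, the function $h$ is nonnegative, increasing and concave. With $G(x)=\operatorname{tr}(A_0+xI)^{-1}$, we have $p+p'=p_0\,[h(1+G)+h']$. Now use $h(s)\le h(0)+sh'(0)$, $h'(s)\le h'(0)$, $G(s)\le G(0)$ and $sG(s)\le k-1$. These give

$$
h(s)(1+G(s))+h'(s)\le h(0)(1+G(0))+(s+k)\,h'(0).
$$

The ratio in (5) is therefore at most $(s+k)\,p_0(s)/p_0(0)$. ∎

The next lemma is the lower barrier step of [6], with unit weights.

**Lemma 2 ([6]).** *Suppose $A-lI$ is positive definite and $\operatorname{tr}(A-lI)^{-1}\le1$. Then, for some $\xi$, the same holds with $A+\psi\psi^T$ and $l+\frac12$ in place of $A$ and $l$.*

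*Proof.* All eigenvalues of $A-lI$ are at least one, so $R=(A-(l+\frac12)I)^{-1}$ is positive definite. Let $a_i$ and $b_i$ be corresponding eigenvalues of $R$ and $(A-lI)^{-1}$. Then $a_i-b_i=a_ib_i/2$.

Put $\Delta=\sum(a_i-b_i)$. The Cauchy–Schwarz inequality and $\sum b_i\le1$ give

$$
\operatorname{tr}R^2=\sum a_ib_i+\tfrac12\sum a_i^2b_i\ge2\Delta+2\Delta^2\ge\Delta(1+\operatorname{tr}R).
$$

By averaging, some $\xi$ has $\psi^TR^2\psi\ge\Delta(1+\psi^TR\psi)$. The Sherman–Morrison formula bounds the new trace by $\operatorname{tr}R-\Delta\le1$. ∎

#### 4.1.2. Stopping and Concentration

A sampler may spend its budget unevenly. The following standard observation finds an iteration that is not preceded by a burst of samples.

**Lemma 3.** *If $N_n\le mn$ and $M>m$, there is an iteration $\tau\ge(1-m/M)n$ such that $N_\tau-N_{\tau-\ell}\le M\ell$ for all $0\le\ell\le\tau$.*

*Proof.* Let $\tau$ minimize $N_k-Mk$ over $0\le k\le n$. Minimality gives the stated inequalities, and also $-M\tau\le N_\tau-M\tau\le(m-M)n$. ∎

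We use the following consequence of [16, Theorem 2.1]. Let $x$ have independent coordinates, each a linear combination of independent uniform signs with variance one. There is an absolute constant $c_0>0$ such that every fixed matrix $Q$ with $\|Q\|\le1$ satisfies

$$
\mathbb E\exp\!\big(2c_0(\|Qx\|-\|Q\|_F)^2\big)\le2, \tag{6}
$$

where $\|\cdot\|_F$ is the Frobenius norm.

Now consider Case I. By Hoeffding's inequality, with probability $1-o(1)$, every entry of $n^{-5}X^TX-I$ has modulus at most $n^{-2}$. Erasure changes each inner product by at most $n^{-3}$. In every run, the Gram matrix of $\phi_1,\dots,\phi_k$ is thus within $2/n$ of $I$ in norm. In particular, the rule is well defined.

Let $Y_k(i,j)=\phi_j(\xi^{(i)})$ for $i\le N_k$ and $j\le k$. Then

$$
V_k\ge(1-2/n)\operatorname{tr}(Y_k^TY_k)^{-1}. \tag{7}
$$

The *history* of a run lists its samples in order, each with its iteration. It determines which entries of $X$ appear in each $Y_k$. There are at most $n^{6N}$ histories of length $N$.

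### 4.2. The Variance

We first expose the rows of $Y_n$ in order. This gives the sharp constant when $\theta$ is bounded or grows slowly.

**Lemma 4.** *With probability $1-o(1)$ over $X$, for every $\theta>0$, every run of Case I with $\max_kV_k\le\theta$ satisfies*
$$
N\big(\ln(1+\theta)+C/\ln n\big)\ge n\big(\ln n-\ln(2\theta)-6\ln\ln n\big).
$$

*Proof.* Fix a history. Let $y_i\in\mathbb R^n$ be the rows of $Y_n$, and put

$$s=\ln^6n,\qquad R_i=\Big(sI+\sum_{j<i}y_jy_j^T\Big)^{-1}.$$

Suppose sample $i$ is the first visit to its point and is taken at iteration $k$. Then $y_i$ consists of $k$ signs, independent of the earlier rows, followed by zeros. Let $R_i'$ be the leading $k\times k$ block of $R_i$, and define

$$
\delta_i=s\Big(\sqrt{y_i^TR_iy_i}-\sqrt{\operatorname{tr}R_i'}\Big)^2 .
$$

For repeat visits set $\delta_i=0$. Applying (6) conditionally, with $Q=(sR_i')^{1/2}$, gives $\mathbb E\exp(c_0\sum\delta_i)\le2^N$. By Markov's inequality and a union bound, with probability $1-o(1)$, all histories of all lengths satisfy $\sum\delta_i\le CN\ln n$.

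Consider a run as in the statement, and put $\theta'=\theta/(1-2/n)$. At a first visit during iteration $k$, the earlier rows vanish beyond coordinate $k$. They include the rows of $Y_{k-1}$, padded with zeros. By (7), $\operatorname{tr}R_i'\le\theta'+1/s$.

Call a point *exceptional* if its first visit has $\delta_i>\ln^4n$. There are at most $CN/\ln^3n$ such points. At the first visit to any other point,

$$
1+y_i^TR_iy_i\le1+\big(\sqrt{\theta'+1/s}+1/\ln n\big)^2\le(1+\theta)(1+C/\ln n).
$$

This remains true at later visits, because the row is unchanged and $R_i$ decreases.

At an exceptional point, $y_i^TR_iy_i$ is at most $n$ on the first visit and at most $1/j$ on visit $j+1$. All its visits together contribute at most $\ln(1+n)+\ln N\le4\ln n$ to the sum below. Hence

$$
\ln\det(I+Y_n^TY_n/s)=\sum_i\ln(1+y_i^TR_iy_i)\le N\big(\ln(1+\theta)+C/\ln n\big).
$$

On the other hand, (7) and the arithmetic–geometric mean inequality give $\det(Y_n^TY_n)\ge(n/\theta')^n$. The two estimates prove the lemma. ∎

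For linear budgets, we instead expose the columns in reverse order. The last $\ell$ columns involve only recent samples, so the union bound for them runs over few choices.

Given $\tau$, let $z_j$ be column $\tau-j+1$ of $Y_\tau$, and write

$$
H_\ell=[z_1,\dots,z_\ell],\qquad \sigma_\ell=\min_{\|g\|=1}\|H_\ell g\|,\qquad \nu_j=\|z_j\|^2 .
$$

The nonzero entries of $z_j$ are signs, located at the samples whose points have $\beta>\tau-j$. Thus $\nu_j$ counts these samples, and $\nu_j\le N_\tau-N_{\tau-j}$.

**Lemma 5.** *There is an event of probability $1-o(1)$ over $X$ on which the following holds. Fix $m>1$ and $0<\alpha<1/(m-1)$, and put $L=\lfloor n/\ln^2n\rfloor$. There is $c_{m,\alpha}>0$ such that, for $n\ge n_0(m,\alpha)$, every run of Case I with $N\le mn$ has an iteration $\tau\ge c_{m,\alpha}n$ at which*
$$\nu_L\le(m+1)L,\qquad \sigma_L^2\le n^{-\alpha}.$$

*Proof.* **Step 1: a bound for all histories.** Put $q=\lceil\ln^2n\rceil$, and fix a history and $\tau$. Suppose that $j>q$ and that $H_{j-1}$ has full column rank. Let $S_j$ be its range. Let $T_j\subset S_j$ be spanned by the left singular vectors for its $q$ smallest singular values, with ties broken by a fixed rule applied to $H_{j-1}^TH_{j-1}$. Writing $\Pi_S$ for the orthogonal projector onto $S$, define

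$$
\delta_j=\big(\sqrt{j-1}-\|\Pi_{S_j}z_j\|\big)_+^2+\big(\sqrt q-\|\Pi_{T_j}z_j\|\big)_+^2 .
$$

In all other cases set $\delta_j=0$.

We have $z_j=Jx$, where $x$ lists the entries of column $\tau-j+1$ of $X$ at the distinct points with $\tau-j<\beta\le\tau$. The matrix $J$ copies each entry to all visits of that point. The vector $x$ is independent of $H_{j-1}$. Also $J^TJ\succeq I$ and $S_j\subset\operatorname{range}J$.

It follows that $\|J^Ty\|\ge\|y\|$ for $y\in\operatorname{range}J$. For any $r$-dimensional $S\subset S_j$, the matrix $\Pi_SJ$ therefore has $r$ nonzero singular values, all at least one. Consequently $\|\Pi_Sz_j\|\ge\|Qx\|$, where $Q$ is the rank $r$ projector onto the row space of $\Pi_SJ$. By (6) and the Cauchy–Schwarz inequality,

$$\mathbb E\big(e^{c_0\delta_j}\mid H_{j-1}\big)\le2.$$

The sum $\delta_1+\dots+\delta_\ell$ depends on the history only through the list of $\nu_\ell$ pairs $(a,\beta(a))$ for the samples supporting $z_\ell$. There are at most $n^{6\nu_\ell}$ such lists. Apply Markov's inequality and take a union bound over $\tau$, $\ell$, $\nu_\ell$ and the lists. With probability $1-o(1)$,

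$$
\sum_{j\le\ell}\delta_j\le C(\nu_\ell+\ell)\ln n\quad\text{for all histories and all }1\le\ell\le\tau\le n. \tag{8}
$$

**Step 2: most columns are typical.** Choose $0<\varepsilon<1/2$ so that $M=m+\varepsilon$ and $\mu=M-1+3\varepsilon$ satisfy $(1-\varepsilon)^4/\mu>\alpha$. Lemma 3 gives $\tau\ge\varepsilon n/M$ with $\nu_j\le Mj$ for all $j\le\tau$. In particular $L\le\tau$ for large $n$. We may assume that $\sigma_L>0$.

Call $j$ *good* if $\delta_j\le\varepsilon^2q$, and *bad* otherwise. By (8), for large $n$, at most $\varepsilon\ell$ of the first $\ell$ indices are bad, for every $\ell\le\tau$. The $i$th bad index is thus at least $i/\varepsilon$, and

$$
\sum_{\substack{q^2\le j\le L\\ j\text{ good}}}\frac1j\ge(1-\varepsilon)\ln n-O(\ln\ln n). \tag{9}
$$

Put $d_j=\|z_j\|^2-\|\Pi_{S_j}z_j\|^2>0$. For good $j$ with $q^2\le j\le L$,

$$
\|\Pi_{T_j}z_j\|^2\ge(1-\varepsilon)^2q,\qquad d_j\le Mj-(1-\varepsilon)^2(j-1)\le\mu j. \tag{10}
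$$

**Step 3: the small singular values decay.** For $q\le j\le L$, let $\pi_j$ be the product of the $q$ largest eigenvalues of $(H_j^TH_j)^{-1}$. For $j>q$, the leading block of order $j-1$ of this inverse is

$$
(H_{j-1}^TH_{j-1})^{-1}+gg^T/d_j,\qquad g=(H_{j-1}^TH_{j-1})^{-1}H_{j-1}^Tz_j .
$$

Compress this block to the right singular vectors corresponding to $T_j$. Cauchy interlacing and the matrix determinant lemma give

$$
\pi_j\ge\pi_{j-1}\big(1+\|\Pi_{T_j}z_j\|^2/d_j\big).
$$

Thus $\pi_j$ is nondecreasing. By (10), for large $n$ and good $j\ge q^2$,

$$\ln(\pi_j/\pi_{j-1})\ge\frac{(1-\varepsilon)^3q}{\mu j}.$$

Hadamard's inequality gives $\pi_q\ge(Mq)^{-q}$. Summing and using (9), we obtain for large $n$

$$
\ln\sigma_L^{-2}\ge\frac{\ln\pi_L}{q}\ge\frac{(1-\varepsilon)^4}{\mu}\ln n-O_{m,\alpha}(\ln\ln n)\ge\alpha\ln n. \qquad∎
$$

**Theorem 1 (Variance).** *Fix $\theta_0>0$. As $n\to\infty$, uniformly in $\theta\ge\theta_0$,*
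$$
\mathcal N_V(n,\theta)=(1+o(1))\,n\left(1+\frac{\ln n}{\ln(1+\theta)}\right).
$$
*For a suitable $X$, the lower bound holds for every run of Case I with $\max_kV_k\le\theta$.*

*Proof.* Run Algorithm 1 with $s=n\ln n$. By Lemma 1, each first step multiplies $Z_s$ by at most $s+n$. Each further sample multiplies it by at most $(1+n/s)/(1+\theta)<1$. Since $Z_s$ starts at one and never falls below one,

$$
N_n\le n+\frac{n\ln(s+n)}{\ln(1+\theta)-\ln(1+n/s)}. \tag{11}
$$

This proves the upper bound.

For the lower bound, fix $X$ satisfying (7) and Lemmas 4 and 5. Uniformity follows if we treat every sequence $\theta=\theta_n\ge\theta_0$. By passing to subsequences, we may assume that $\ln(1+\theta)/\ln n\to\alpha_0\in[0,\infty]$.

If $\alpha_0=0$, Lemma 4 gives $N\ge(1-o(1))\,n\ln n/\ln(1+\theta)$, and the term $n$ is negligible. If $\alpha_0=\infty$, the bound $N\ge n$ suffices.

Otherwise, suppose that $N\le mn$ for a fixed $m$ with $1<m<1+1/\alpha_0$. Choose $\alpha$ strictly between $\alpha_0$ and $1/(m-1)$. Lemma 5 and (7) give $V_\tau\ge(1-2/n)n^\alpha>\theta$ for large $n$, a contradiction. ∎

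**Remark 1.** Algorithm 1 has a randomized form that needs neither $s$ nor $n$. Draw each point from the density proportional to $\det(A+\psi\psi^T)$ with respect to $\rho$. The proof of Lemma 1 shows that its bounds then hold in conditional expectation. By Jensen's inequality applied to $\ln Z_s$, the bound (11) holds for $\mathbb EN_n$.

### 4.3. The Amplification

The next lemma uses the old basis functions to cancel a function's values at the recent samples, at little cost on the other samples.

**Lemma 6.** *There is an absolute constant $c_1>0$ such that, with probability $1-o(1)$ over $X$, every run of Case I has the following property. If $\ell\ge1$, $t:=\tau-\ell\ge\sqrt n$ and $\nu_\ell\le r:=\lfloor c_1t/\ln n\rfloor$, then*
$$K_\tau^2\ge\frac r{5\sigma_\ell^2}.$$
*The right side is infinite when $\sigma_\ell=0$.*

*Proof.* A *truncated row* of a point $a$ is a vector $(X_{a1},\dots,X_{aj},0,\dots,0)\in\mathbb R^t$ with $1\le j\le t$. Let $E$ be a set of at most $r$ points, and let $B=(X_{aj})_{a\in E,\,j\le t}$. Let $U$ be spanned by at most $r$ truncated rows of points outside $E$. We claim that, for all such choices,

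$$
\operatorname{dist}(B^Tg,U)\ge\tfrac12\sqrt t\,\|g\|\quad\text{for all }g\in\mathbb R^E. \tag{12}
$$

Fix the choices and a unit vector $g$. The vector $B^Tg$ is independent of $U$ and has coordinates of the form required in (6). The projector onto $U^\perp$ has Frobenius norm at least $\sqrt{t-r}\ge\frac34\sqrt t$. Hence the distance is at least $\frac23\sqrt t$, except with probability $2e^{-c_0t/72}$.

Since $\|B\|\le n$, it suffices to check a $1/n$-net of unit vectors, which has size at most $(3n)^r$. There are at most $n^{14r}$ choices of $E$, of the truncated rows, and of a net vector. For small $c_1$, a union bound over these and over $t\ge\sqrt n$ proves (12).

Next suppose that $B^Tg=\sum\gamma_ix_i$, where the $x_i$ are truncated rows of points outside $E$ and $\sum|\gamma_i|\le1$. Draw the vector $\operatorname{sign}(\gamma_i)x_i$ with probability $|\gamma_i|$, and zero with the remaining probability. The average of $r$ independent draws has mean $B^Tg$ and mean square error at most $t/r$. By (12), $\|g\|\le2/\sqrt r$.

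The matrix $B$ has full row rank, again by (12). For $y\in\mathbb R^E$, linear programming duality now gives

$$
\min_{Bb=y}\ \max_i|x_i^Tb|=\max\Big\{g^Ty:\ B^Tg=\sum\gamma_ix_i,\ \sum|\gamma_i|\le1\Big\}\le\frac{2\|y\|}{\sqrt r}, \tag{13}
$$

where $x_i$ ranges over all truncated rows of points outside $E$.

Given a run, take $E=\{a:t<\beta(a)\le\tau\}$, so that $|E|\le\nu_\ell\le r$. Choose a combination $v_1$ of $\phi_{t+1},\dots,\phi_\tau$ with a unit coefficient vector, whose values at the $N_\tau$ samples have Euclidean norm $\sigma_\ell$. It vanishes at those samples that lie outside $E$. Its vector $y$ of values on $E$ has $\|y\|\le\sigma_\ell$.

Take a minimizer $b$ in (13), and set $v=v_1-\sum_{j\le t}b_j\phi_j$. Then $v$ vanishes on $E$. At the other samples, $(\phi_1,\dots,\phi_t)$ is a truncated row, so $|v|\le2\sigma_\ell/\sqrt r$ there. The coefficient vector of $v$ has norm at least one, so $\|v\|^2\ge1-2/n\ge4/5$. The lemma follows from (1). ∎

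**Theorem 2 (Amplification).**

*(a) For all sufficiently large $n$ and all $K\ge2$,*
$$
\frac{c\,n^2}{K^2\ln n}\le\mathcal N_K(n,K)\le C\left(\frac{n^2}{K^2}+n\ln n\right).
$$

*(b) For fixed $\kappa>1$,*
$$\mathcal N_K(n,n^{\kappa/2})=(1+o(1))\,\frac{\kappa}{\kappa-1}\,n.$$

*For a suitable $X$, the lower bounds hold for every run of Case I that meets the corresponding bound on $\max_kK_k$.*

*Proof.* **Upper bound in (a).** Run Algorithm 2. At the start of an epoch, Lemma 2 gives $\operatorname{tr}A^{-1}\le1$, and hence $Z_{2n}(A)\le e^{2n}$. During the rest of the epoch, the first steps of Algorithm 1 each multiply $Z_{2n}$ by at most $3n$, and so by at most $e^n$ in total. Each further sample multiplies it by at most $3/4$. The active set therefore has at most

$$2n+n+3n/\ln(4/3)\le14n$$

points, and it satisfies $\operatorname{tr}A^{-1}\le1$ after every iteration.

After the $2\lambda$ additional points, $A\succeq\lambda I$. Thus

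$$K_k^2\le\frac{14n+2\lambda}{\lambda}\le\frac{K^2}2+2\le K^2.$$

There are at most $\lceil\ln(3n)\rceil$ epochs, so $N_n\le14n\lceil\ln(3n)\rceil+2n\lambda$.

**Lower bound in (a).** Apply Lemma 6 with $\ell=1$ at each $\tau>n/2$. Here $\sigma_1^2=\nu_1$, so either $\nu_1>r$ or $\nu_1\ge r/(5K^2)$. In both cases

$$N_\tau-N_{\tau-1}\ge\nu_1\ge\frac{cn}{K^2\ln n}.$$

Sum over $\tau$.

**Upper bound in (b).** Apply Theorem 1 with $\theta=n^{\kappa-1}/\ln n$. The sample count is as claimed, and $K_k^2\le N_kV_k\le n^\kappa$ for large $n$.

**Lower bound in (b).** Suppose that $N\le mn$ for a fixed $m$ with $1<m<\kappa/(\kappa-1)$. Choose $\alpha$ strictly between $\kappa-1$ and $1/(m-1)$, and take $\tau$ and $L$ from Lemma 5. Then $\tau-L$ is of order $n$, while $\nu_L=O(n/\ln^2n)$. Lemma 6 therefore applies with $\ell=L$. It gives $K_\tau^2\ge n^{1+\alpha-o(1)}>n^\kappa$, a contradiction. ∎

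### 4.4. Dimension Independent Scaling

We now turn to Case II. Stability there requires a fixed share of the total weight on each of many time scales.

**Theorem 3.** *Consider a run of Case II with $N_n\le N$. Suppose that at every iteration $k$ there are weights $w_i$, which may change with $k$, such that*
$$
\sum_{i\le N_k}w_i^2=1,\qquad \sum_{i\le N_k}w_i^2\,v(\xi^{(i)})^2\ge\eta\|v\|^2\quad\text{for all }v\in\operatorname{span}\mathcal B_k. \tag{14}
$$
*Then $N\ge\frac n6\,(n/2)^{\eta/24}$.*

*Proof.* Apply Lemma 3 with $M=\lceil2N/n\rceil\le3N/n$ to obtain $\tau\ge n/2$. Put $\ell_{-1}=0$ and $\ell_j=(2M)^j$ for $j\ge0$. Let $j^\star$ be the largest $j$ with $\ell_j\le\tau$. Use the weights of iteration $\tau$. For $0\le j\le j^\star$, let $\omega_j$ be the sum of $w_i^2$ over the samples from iterations in $(\tau-\ell_j,\tau-\ell_{j-1}]$.

Consider the functions in $\operatorname{span}\{h_k:\tau-\ell_j<k\le\tau\}$ that vanish at all samples from iterations in $(\tau-\ell_{j-1},\tau]$. They form a space of dimension at least $\ell_j-M\ell_{j-1}\ge\ell_j/2$.

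Let $F$ be the sum of squares of an orthonormal basis of this space. Pointwise, $F$ is at most the sum of the $\ell_j$ functions $h_k^2$. By (4), $F\le6\ell_j$ everywhere, and $F\le\eta\ell_j/4$ at samples from iterations up to $\tau-\ell_j$. Summing (14) over the orthonormal basis gives

$$
\eta\ell_j/2\le\eta\ell_j/4+6\ell_j\omega_j .
$$

Hence $\omega_j\ge\eta/24$. The groups of samples are disjoint, so $j^\star+1\le24/\eta$. Therefore

$$n/2\le\tau<(2M)^{j^\star+1}\le(6N/n)^{24/\eta}. \qquad∎$$

For nested bases and an integer $m$, the schedule $N_k=m|\mathcal B_k|$ satisfies the mixture identity that defines correction sampling in [1]. The correction density with respect to $\rho$ is then the mean square of the new basis functions. By [1, Theorem 2], a non-sparse coupling with uniform constants and coherence $O(|\mathcal B_k|)$ would give the bound (15) below.

**Corollary 1.** *There are no constants $C_2,c_2>0$ such that correction sampling with $N_k=m|\mathcal B_k|$ satisfies*
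$$
\mathbb P\big(\|D_k^TD_k-I\|>1/2\big)\le C_2\exp\left(-\frac{c_2N_k}{|\mathcal B_k|\ln|\mathcal B_k|}\right) \tag{15}
$$
*for all $m$, $k$ and $d$, and all sample-dependent rules producing nested anisotropic order Legendre bases.*

*Proof.* Use Case II with $\eta=1/3$, $m=\lceil\ln^3n\rceil$ and $N=m(2n+1)$. By (15) and a union bound, with probability $1-o(1)$ we would have $\|D_k^TD_k-I\|\le1/2$ for all $k\le n$.

Testing this inequality on the constant function shows that the squared weights sum to at most $3/2$. After normalization, (14) holds with $\eta=1/3$. Theorem 3 then gives $N\ge cn^{1+1/72}$, which is false for large $n$. ∎

## 5. Conclusions

For general orthonormal systems, letting each new basis function depend on the retained samples changes the cost of stability. Bounded variance requires logarithmic oversampling, with the leading constant given by Theorem 1. Bounded amplification requires nearly quadratically many samples. A linear budget with oversampling ratio above one still keeps both quantities polynomially bounded, and Algorithm 1 attains the optimal exponents.

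A nearly linear guarantee for correction sampling must therefore use some restriction on the basis rule, the family of bases, the dimension or the number of iterations. We have not closed the logarithmic gap in Theorem 2(a), and we do not claim that the exponent or the dimension in Theorem 3 is optimal.

## References

[1] J. Hampton, A. Doostan, Basis adaptive sample efficient polynomial chaos (BASE-PC), arXiv:1702.01185.

[2] J. Hampton, A. Doostan, Coherence motivated sampling and convergence analysis of least squares polynomial chaos regression, Comput. Methods Appl. Mech. Engrg. 290 (2015).

[3] A. Cohen, G. Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017).

[4] B. Arras, M. Bachmayr, A. Cohen, Sequential sampling for optimal weighted least squares approximations in hierarchical spaces, arXiv:1805.10801.

[5] G. Migliorati, Adaptive approximation by optimal weighted least squares methods, arXiv:1807.00402.

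[6] J. Batson, D. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012).

[7] X. Chen, E. Price, Active regression via linear-sample sparsification, COLT (2019).

[8] A. Chkifa, M. Dolbeault, Randomized least-squares with minimal oversampling and interpolation in general spaces, arXiv:2306.07435.

[9] M. B. Cohen, C. Musco, J. Pachocki, Online row sampling, arXiv:1604.05448.

[10] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein, An online sparsification algorithm from the book, arXiv:2607.23098.

[11] H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl. 34 (2013).

[12] A. Marcus, D. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math. 182 (2015).

[13] D. Viswanath, L. N. Trefethen, Condition numbers of random triangular matrices, SIAM J. Matrix Anal. Appl. 19 (1998).

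[14] A. Garnaev, E. Gluskin, On widths of the Euclidean ball, Soviet Math. Dokl. 30 (1984).

[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981).

[16] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, Electron. Commun. Probab. 18 (2013).
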